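# Feedback Injectivity: A Short Proof of the Feedback-Operator and Facet-Observability Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of when linear feedback identifies a cone-induced welfare order on policies. Saravanan [2026] answers it with a factorization theorem and a facet-observability theorem, proved by separate arguments. We obtain both from one cycle of seven short implications. The cycle passes through an additional equivalent condition: the feedback operator is injective on the span of attainable consequence differences. The proof uses no quotient topology, facet geometry, separation theorem, or cone duality. It also covers cones that are not full-dimensional and any centered integrable noise. As a consequence, identifiability does not depend on which pointed welfare cone is chosen.

## 1 Introduction

In reinforcement learning from world feedback, a policy is judged by several consequences at once, and the learner sees noisy measurements of them. Saravanan [2026] models this by giving each policy a consequence vector $c^\pi$ and ordering policies with a pointed cone $C$:

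$$\pi\succeq\pi' \iff c^\pi-c^{\pi'}\in C.$$

A comparison returns a noisy copy of $A(c^\pi-c^{\pi'})$ for a linear operator $A$. We cite results of that paper with the prefix S. Its main identifiability result has two parts. Theorem S3.1 says that the order is identifiable exactly when the welfare label factors through $A$. Theorem S3.4 says that this happens exactly when all facet normals of the restricted cone lie in the row space of the restricted operator.

The second statement suggests examining the facets one at a time, and the original proof does so. This is unnecessary. If two policies have the same mean feedback, then comparing them, in either order, looks like comparing a policy with itself. An identifiable order must therefore rank each at least as high as the other. Since the cone is pointed, their consequences coincide. Convexity turns this into injectivity on the whole span, and then *every* vector of the span lies in the row space.

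We make three contributions. First, we prove both theorems together, with all their conclusions, by this argument. Second, we remove the Gaussian, full-dimensionality, and irredundancy hypotheses, and show that the local-richness hypothesis is automatic. Third, we deduce that identifiability is a rank condition independent of the cone, and that the observable cone test is a plug-in least-squares rule.

The ingredients are elementary and have precedents. The closest is Appendix I of Saravanan [2026], where Theorems SI.7 and SI.10 compare a kernel vector with the origin. We take that comparison from there. Those theorems assume identifiability on an entire linear space, rather than on the attainable set, and give a condition on dual vectors. In score design, Karzand [2027, Sections 1.1 and 3.1], building on Kabra et al. [2024], uses the fact that a set with relative interior realizes every direction of its span of differences. That paper also notes that if score improvements certify true improvements, then equal scores force equivalence. This is an instance of the standard fact that an order-reflecting map on a partially ordered set is injective. Bennouna et al. [2025, Theorem 1] prove a related row-space criterion for linear programs by crossing faces of optimality cones. Our contribution is to observe that Theorems S3.1 and S3.4 both reduce to injectivity, and to give the proof that results.

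Section 2 sets up the model, Section 3 proves the theorem, and Section 4 draws its consequences. Appendix A treats cases outside the standing assumptions and is not needed for the main proof.

## 2 Framework: consequences, welfare, and feedback

Let $\Pi$ be a policy class in a finite-horizon MDP, with occupancy vectors $X=\{x^\pi:\pi\in\Pi\}\subset\mathbb R^n$. A linear map $B:\mathbb R^n\to\mathbb R^p$ gives consequences $c^\pi=Bx^\pi$, and a cone $C\subset\mathbb R^p$ defines $\succeq$ as above. Given a linear map $A:\mathbb R^p\to\mathbb R^q$, put

$$\Delta_\Pi:=B(X)-B(X),\qquad V:=\operatorname{span}(\Delta_\Pi),\qquad C_V:=C\cap V,\qquad A_V:=A|_V.$$

Let $A_V^*:\mathbb R^q\to V$ be the adjoint, and let $\operatorname{row}(A_V):=\operatorname{range}(A_V^*)$. Write $\mathsf P_{\pi,\pi'}$ for the law of

$$Y^{\pi,\pi'}=A(c^\pi-c^{\pi'})+\xi .$$

The space $\mathcal P(\mathbb R^q)$ of probability measures carries the Borel $\sigma$-algebra of the weak topology.

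**Definition 2.1** (Exact identifiability; Saravanan, 2026). We call $\succeq$ *exactly identifiable from $A$ on $\Pi$* when some measurable $\phi:\mathcal P(\mathbb R^q)\to\{0,1\}$ satisfies $\phi(\mathsf P_{\pi,\pi'})=\mathbb I\{\pi\succeq\pi'\}$ for all $\pi,\pi'\in\Pi$.

**Assumption 2.2** (Standing regime).

1. $X$ is nonempty, compact, and convex.
2. $C_V=\{v\in V:w_j^\top v\ge0,\ j=1,\dots,r\}$ for some $w_1,\dots,w_r\in V$, and $C_V$ is pointed: $C_V\cap(-C_V)=\{0\}$.
3. The noise $\xi$ is integrable and centered, and its law does not depend on the policies.

Assumption S2.2 implies these conditions, with the $w_j$ taken to be the facet normals of $C_V$ in $V$. We need two preliminary facts.

**Lemma 2.3** (Scaling). *The set $\Delta_\Pi$ is compact and contains $0$. For each $v\in V$, both $tv$ and $-tv$ lie in $\Delta_\Pi$ for all sufficiently small $t>0$.*

*Proof.* As the difference set of a nonempty compact convex set, $\Delta_\Pi$ is compact, convex, and symmetric, and it contains $0$. Write $v=\sum_i a_id_i$ with $d_i\in\Delta_\Pi$. By symmetry we may take all $a_i\ge0$. If $t\sum_i a_i\le1$, then $tv$ is a convex combination of $0$ and the $d_i$. Hence $\pm tv\in\Delta_\Pi$. □

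**Lemma 2.4** (The mean is measurable). *Set $m(\mu):=\int y\,d\mu(y)$ if $\int\|y\|\,d\mu(y)<\infty$, and $m(\mu):=0$ otherwise. Then $m:\mathcal P(\mathbb R^q)\to\mathbb R^q$ is Borel.*

*Proof.* For continuous $f\ge0$, the map $\mu\mapsto\int f\,d\mu=\sup_{k\in\mathbb N}\int\min(f,k)\,d\mu$ is a countable supremum of continuous maps, so it is Borel. Apply this to $\|y\|$ and to the positive and negative parts of each coordinate of $y$. □

## 3 Exact identifiability from injectivity

### 3.1 Factorization and facet observability in one cycle

In the next statement, the equivalence of (1), (2), (6), and (7) is Theorem S3.1. The equivalence of (1), (4), and (5) is Theorem S3.4. Condition (3) is the addition.

**Theorem 3.1** (Feedback injectivity). *Under Assumption 2.2, the seven conditions below are equivalent.*

1. *$\succeq$ is exactly identifiable from $A$ on $\Pi$.*
2. *Whenever $d,d'\in\Delta_\Pi$ and $A_Vd=A_Vd'$, one has $d\in C_V\iff d'\in C_V$.*
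3. *$A_V$ is injective.*
4. *Each $w_j$ lies in $\operatorname{row}(A_V)$; that is, $w_j=A_V^*u_j$ for some $u_j\in\mathbb R^q$.*
5. *There are $u_1,\dots,u_r\in\mathbb R^q$ such that, for all $d\in\Delta_\Pi$,*
$$d\in C_V\iff u_j^\top A_Vd\ge0\ \text{ for every } j.$$
6. *Some compact $\overline{\mathcal C}\subseteq A_V(\Delta_\Pi)$ satisfies $d\in C_V\iff A_Vd\in\overline{\mathcal C}$ for all $d\in\Delta_\Pi$.*
7. *Some Borel $\bar\psi:A_V(\Delta_\Pi)\to\{0,1\}$ satisfies $\bar\psi(A_Vd)=\mathbb I\{d\in C_V\}$ for all $d\in\Delta_\Pi$.*

*Moreover, any vectors $u_j$ as in (4) satisfy (5).*

*Proof.*

**(1) ⇒ (2).** Policy pairs with differences $d$ and $d'$ have the same observation law, so $\phi$ gives them the same label.

**(2) ⇒ (3).** Let $A_Vv=0$, and use Lemma 2.3 to choose $t>0$ with $\pm tv\in\Delta_\Pi$. The points $0$, $tv$, and $-tv$ have the same image, and $0\in C_V$. Hence $\pm tv\in C_V$, and pointedness gives $v=0$.

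**(3) ⇒ (4).** We have $\operatorname{rank}A_V^*=\operatorname{rank}A_V=\dim V$, so $\operatorname{row}(A_V)=V$.

**(4) ⇒ (5).** If $A_V^*u_j=w_j$, then $u_j^\top A_Vd=w_j^\top d$ for all $d\in V$. This also proves the last assertion of the theorem.

**(5) ⇒ (6).** Take $\overline{\mathcal C}:=\{y\in A_V(\Delta_\Pi):u_j^\top y\ge0\text{ for every }j\}$. This is a closed subset of the compact set $A_V(\Delta_\Pi)$.

**(6) ⇒ (7).** Take $\bar\psi$ to be the indicator of $\overline{\mathcal C}$.

**(7) ⇒ (1).** Extend $\bar\psi$ by zero outside the compact set $A_V(\Delta_\Pi)$, and put $\phi:=\bar\psi\circ m$. This map is measurable by Lemma 2.4. It returns the correct label because $m(\mathsf P_{\pi,\pi'})=A_V(c^\pi-c^{\pi'})$. □

### 3.2 What the argument replaces

The table compares this proof with the original ones.

| Task | Saravanan [2026] | Here |
|---|---|---|
| Factor the label | Descend to a topological quotient and identify it with the feedback image (SB.2, SB.4) | Intersect the feedback image with halfspaces |
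| Decode an observation law | Embed the Gaussian family homeomorphically (SB.6) | Take its mean |
| Show that the normals are observable | For each facet, choose an interior witness, preserve the other inequalities, and cross along the kernel (SA.11, SA.13, SC.4) | Compare $\pm tv$ with $0$ |

The equivalence of (1), (2), and (7) is close to formal in any treatment. The main saving is in the last row, and in no longer needing two separate proofs.

*Remark 3.2* (The dual-cone route). One could also assemble a proof of Theorem S3.4 from Theorem S3.1, Lemma SA.4, Theorem SI.10, and Remark SI.12. As presented there, the last three rely respectively on hyperplane separation, the bipolar theorem, and the generators of a polyhedral dual cone. Lemma 2.3 replaces separation with one convex combination. Using both signs of $v$ together with pointedness removes the dual cone altogether.

*Remark 3.3* (Local richness is automatic). The original proof assumes that the relative interior of each facet meets the interior of $\Delta_\Pi$ in $V$. We did not use this, and it always holds. Applying Lemma 2.3 to a basis of $V$ and taking the convex hull shows that $\Delta_\Pi$ contains a neighborhood of $0$ in $V$. The relative interior of a facet is nonempty and invariant under positive scaling, so it meets every such neighborhood.

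**Takeaway.** On a convex attainable set ordered by a pointed cone, all feedback fibers carry a single label only when all of them are single points. Factorization and facet observability are two expressions of this fact.

## 4 Consequences for fusion and testing

Condition (3) does not mention the cone. This turns the necessary rank bound of Corollary S3.7 into an exact criterion, and it explains the fusion example of Corollary S3.6.

**Corollary 4.1** (Rank and fusion). *Under Assumption 2.2, $\operatorname{span}\{w_1,\dots,w_r\}=V$, and exact identifiability is equivalent to $\operatorname{rank}A_V=\dim V$. If $A$ stacks channels $A_1,\dots,A_M$, this condition reads*

$$V\cap\ker A_1\cap\dots\cap\ker A_M=\{0\}.$$

*In particular, feedback that identifies the order of one pointed polyhedral cone identifies the order of every such cone.*

*Proof.* A vector of $V$ orthogonal to every $w_j$ lies in $C_V\cap(-C_V)=\{0\}$, so the $w_j$ span $V$. The remaining claims restate the equivalence of (1) and (3). □

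Now suppose $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $\bar Y$ be the mean of repeated observations of one policy pair, and put $G:=A_V^*\Sigma^{-1}A_V$. The *observable cone test* of Saravanan [2026] accepts when $u_j^{\star\top}\bar Y\ge0$ for all $j$, where $u_j^\star:=\Sigma^{-1}A_VG^\dagger w_j$ and $G^\dagger$ is the pseudoinverse.

**Corollary 4.2** (The cone test is a plug-in rule). *Under Assumption 2.2 and exact identifiability, $G$ is invertible on $V$. The observable cone test accepts exactly when the generalized least-squares estimate*

$$\hat d:=G^{-1}A_V^*\Sigma^{-1}\bar Y$$

*lies in $C_V$.*

*Proof.* For nonzero $v\in V$, injectivity gives $v^\top Gv=\|\Sigma^{-1/2}A_Vv\|^2>0$. Thus $G^\dagger=G^{-1}$, and $u_j^{\star\top}\bar Y=w_j^\top\hat d$ for every $j$. □

## 5 Discussion and scope

In this model, identifying the welfare order requires the same feedback as identifying the full consequence difference. The cone still affects the statistical difficulty, through the variances $w_j^\top G^{-1}w_j$. The finite-sample bounds and the separation from scalar rewards in Saravanan [2026] are unaffected, and we have not reproved them.

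Feedback of rank below $\dim V$ can suffice only if the cone contains a line or the attainable set is nonconvex. Appendix A shows which parts of the theorem survive in each case. The contrast between convex and finite policy classes there resembles the one between open and finite policy sets in the study of reward hacking [Skalse et al., 2022].

## A Variants of the identifiability theorem

The original arguments give somewhat more than the stated theorems. The facet argument does not need pointedness, the factorization argument does not need convexity, and Lemma SC.4 produces witnesses off the boundary of the cone. We recover each of these features here. Numbered conditions refer to Theorem 3.1.

### A.1 Cones that contain lines

**Proposition A.1.** *If pointedness is dropped from Assumption 2.2, all conditions other than (3) remain equivalent.*

*Proof.* Only the step (2) ⇒ (3) used pointedness, so it suffices to prove (2) ⇒ (4). For $v\in\ker A_V$, that step still gives $\pm tv\in C_V$ for some $t>0$. Hence $w_j^\top v=0$ for every $j$. Taking orthogonal complements in $V$, we get $w_j\in(\ker A_V)^\perp=\operatorname{row}(A_V)$. □

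### A.2 Nonconvex attainable sets

**Proposition A.2.** *Let $X$ be any nonempty compact set and $C$ any closed set, with noise as in Assumption 2.2. Then (1), (2), (6), and (7) are equivalent.*

*Proof.* The steps (6) ⇒ (7) ⇒ (1) ⇒ (2) are unchanged. For (2) ⇒ (6), take the compact set $\overline{\mathcal C}:=A_V(C_V\cap\Delta_\Pi)$, as Saravanan [2026] does. For $d\in\Delta_\Pi$, the point $A_Vd$ lies in this set exactly when $d$ has the same image as some point of $C_V\cap\Delta_\Pi$. By (2), this happens exactly when $d\in C_V$. □

*Example A.3* (Convexity cannot be dropped from Theorem 3.1). Take three policies with consequences $(0,0)$, $(1,1)$, and $(2,4)$. Let $C=\mathbb R^2_+$ and $A(x,y)=x$. The nonzero differences are $\pm(1,1)$, $\pm(1,3)$, and $\pm(2,4)$, so $d\in C\iff Ad\ge0$ on $\Delta_\Pi$. The order is therefore identifiable. However, $V=\mathbb R^2$, the map $A_V$ is not injective, and the facet normal $(0,1)$ is outside its row space.

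### A.3 Witnesses away from the boundary

The main proof uses the tie $d=0$, but a failure of identifiability is not confined to ties.

**Proposition A.4.** *Suppose Assumption 2.2 holds, $C_V$ is full-dimensional in $V$, and $A_V$ is not injective. Then there are $d_+,d_-\in\Delta_\Pi$ with $A_Vd_+=A_Vd_-$ such that $d_+$ is interior to $C_V$ in $V$ and $d_-\notin C_V$.*

*Proof.* Choose a nonzero $v\in\ker A_V$. By pointedness we may choose its sign so that $v\notin C_V$. Let $z$ be interior to $C_V$ in $V$. Since $C_V$ is closed, $v+\varepsilon z\notin C_V$ for some $\varepsilon>0$. By Lemma 2.3, the points $d_+:=t\varepsilon z$ and $d_-:=t(v+\varepsilon z)$ both lie in $\Delta_\Pi$ for small $t>0$. They differ by a kernel vector, and positive scaling preserves both the interior and the complement of $C_V$. □
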